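\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\be}{\bm{e}}
\newcommand{\po}{p_{\mathrm{o}}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\ao}{\alpha_{\mathrm{o}}}
\newcommand{\aev}{\alpha_{\mathrm{e}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Well-conditioned eigenvalue problems that overflow\\ after every balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mikkelsen constructed triangular matrices whose eigenvectors overflow although they are well-conditioned in the componentwise sense. A diagonal similarity transformation removes that overflow. We show that this is not always possible, and we determine how much growth can remain. For odd $m\ge5$ and $c\ge100m^2$ we give a sparse matrix of order $m$ with entries in $[0,c]$ whose eigenvalues and eigenvector components have componentwise relative condition numbers $O(m\log^2m)$. After any diagonal similarity transformation, back substitution in any exact complex Schur form produces an eigenvector of norm at least $(c/m)^{(m-3)/4}/(3m^2)$. Conversely, suppose that the eigenvalues of a matrix are relatively separated and stable under finite complex componentwise perturbations, both with constant $\kappa$, and that their moduli span a ratio $K$. Then one diagonal similarity transformation bounds the growth, and all normwise eigenvalue condition numbers, by $m^4(4\kappa)^mK^{(m-2)/4}$. For fixed $m\ge5$ and sufficiently large fixed $\kappa$, this determines the worst-case exponent of $K$ to within $1/2$.
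\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $\bA\in\C^{m\times m}$ have distinct eigenvalues. A dense eigensolver usually begins by balancing, i.e., it replaces $\bA$ with $\bD\bA\bD^{-1}$, where $\bD$ is diagonal and nonsingular. It then computes a Schur form
\[
\bS=\bQ^*\bD\bA\bD^{-1}\bQ .
\]
In this note $\bQ$ is unitary, $\bS$ is upper triangular, and the eigenvalues may appear in any order. Back substitution yields the eigenvectors $\bm{v}_1,\dots,\bm{v}_m$ of $\bS$, where the $k$th component of $\bm{v}_k$ is $1$ and the later components are zero. We call
\[
g(\bS)=\max_k\|\bm{v}_k\|_2
\]
the \emph{growth} of $\bS$. It can exceed the overflow threshold, which is why LAPACK and StarNEig rescale during the substitution \cite{anderson,starneig}.

Mikkelsen \cite{mikkelsen} showed that large growth is compatible with good componentwise conditioning. His family includes the lower triangular matrix with diagonal $1,2,\dots,m$ and all entries below the diagonal equal to $-c$. Its eigenvectors have the components $\binom{c+k-1}{k}$, $0\le k<m$. For $c\ge1$ these numbers are at most $c^k$, so the scaling $\bD=\operatorname{diag}(c^{-1},\dots,c^{-m})$ reduces every component to at most $1$. Is the overflow in a well-conditioned problem always a matter of scaling? If not, how much of it can survive the best scaling?

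Balancing goes back to Osborne \cite{osborne} and to Parlett and Reinsch \cite{parlett}. Businger \cite{businger} proved that it minimizes the condition number of the eigenvector matrix of a real tridiagonal matrix. Chen and Demmel \cite{chen} gave a scaling that makes the Perron root of an irreducible nonnegative matrix perfectly conditioned. As noted in \cite{james}, this says little about the other eigenvalues. The examples in \cite{watkins,james} show that the scaling chosen by the standard algorithm can be harmful, but they do not concern the best scaling. Closer to our subject, the eigenvectors of a banded Toeplitz matrix can decay at a rate that depends on the eigenvalue \cite{debruijn}, and companion linearizations may need different scalings in different annuli \cite{perez}. For linear systems, Rump \cite{rump1999} proved that a large componentwise distance to singularity guarantees a good diagonal scaling, with a loss that depends only on the dimension. We are not aware of an earlier upper or lower bound of this type for the full eigenvalue problem.

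We use the following notion of conditioning, in which absolute values and inequalities between matrices are componentwise. Let $\kappa\ge1$. We say that $\bA$ is \emph{$\kappa$-conditioned} if its eigenvalues $\lambda_1,\dots,\lambda_m$ are nonzero and
\begin{enumerate}
\item[(C1)] $|\lambda_i-\lambda_j|\ge\kappa^{-1}\max\{|\lambda_i|,|\lambda_j|\}$ for $i\ne j$;
\item[(C2)] if $\epsilon\le1/\kappa$ and $\Delta\bA$ is complex with $|\Delta\bA|\le\epsilon|\bA|$, then each eigenvalue of $\bA+\Delta\bA$ lies in one of the discs $|z-\lambda_j|\le\kappa\epsilon|\lambda_j|$.
\end{enumerate}
The triangular matrix above is $m$-conditioned for every $c$.

We answer both questions. For odd $m\ge5$ and $c\ge100m^2$ we construct an $O(m\log m)$-conditioned matrix with well-conditioned eigenvectors, whose growth is at least $(c/m)^{(m-3)/4}/(3m^2)$ for \emph{every} $\bD$ and \emph{every} $\bQ$. The moduli of its eigenvalues lie between $1$ and $2c$. We then prove that every $\kappa$-conditioned matrix whose eigenvalue moduli span a ratio $K$ has a scaling with growth at most $m^4(4\kappa)^mK^{(m-2)/4}$. Section~\ref{sec:auxiliary} contains the construction and the necessary estimates, and Section~\ref{sec:main} contains the two bounds. Section~\ref{sec:worst} extends the construction to even dimensions and compares the bounds. Section~\ref{sec:conclusion} lists what remains open.

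The smallest member of the family already shows the mechanism:
\[
\bA=\begin{bmatrix}
1& & & &c\\
 &2& & &c\\
c& &3& & \\
 &c& &4& \\
 & &c&c&5
\end{bmatrix},\qquad
\det(z\bI-\bA)=\prod_{i=1}^5(z-i)-c^3(2z^2-10z+11).
\]
As $c\to\infty$, two eigenvalues tend to $(5\pm\sqrt3)/2$ and the other three have modulus about $2^{1/3}c$. All five remain well-conditioned in the componentwise sense. The $(3,1)$ entry of the spectral projector of a small eigenvalue grows like $c$, while the $(1,3)$ entry of the projector of a large eigenvalue stays away from zero. No diagonal similarity transformation changes the product of these two entries. Hence, in every scaling, one of the two projectors has norm at least a constant times $\sqrt c$.

\section{Auxiliary results} \label{sec:auxiliary}

We first prove two general lemmas. We then define the matrices and estimate their eigenvalues and spectral projectors.

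Let $\bP_\lambda$ denote the spectral projector of $\bA$ for the eigenvalue $\lambda$. The number $\|\bP_\lambda\|_2$ is the usual normwise condition number of $\lambda$. For a set $J$ of eigenvalues, let $\bP_J=\sum_{\lambda\in J}\bP_\lambda$.

\begin{lemma} \label{lem:projector}
Let $\bA$ have distinct eigenvalues and let $\bS=\bQ^*\bD\bA\bD^{-1}\bQ$ be a Schur form.
\begin{enumerate}
\item We have $g(\bS)\le\max_\lambda\|\bD\bP_\lambda\bD^{-1}\|_2$.
\item If $\lambda$ is the element of $J$ that appears last on the diagonal of $\bS$, then
\[
\|\bD\bP_\lambda\bm{w}\|_2\le g(\bS)\,\|\bD\bP_J\bm{w}\|_2\quad\text{for all }\bm{w}\in\C^m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be the $k$th diagonal entry of $\bS$. The corresponding projector of $\bS$ is $\bP'=\bQ^*\bD\bP_\lambda\bD^{-1}\bQ$. The space $V_k=\operatorname{span}\{\be_1,\dots,\be_k\}$ is also spanned by $\bm{v}_1,\dots,\bm{v}_k$. If $\bm{z}\in V_k$, then $\bm{z}-z_k\bm{v}_k\in V_{k-1}$, and so $\bP'\bm{z}=z_k\bm{v}_k$. The choice $\bm{z}=\be_k$ gives the first statement. The choice $\bm{z}=\bQ^*\bD\bP_J\bm{w}\in V_k$ gives the second, because $\bP_\lambda\bP_J=\bP_\lambda$.
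\end{proof}

The next lemma is a weak form of results of Rump \cite{rump1999,rump2003}. We include a short proof. Here $\rho$ denotes the spectral radius.

\begin{lemma} \label{lem:rump}
Let $\bN\in\C^{m\times m}$, $m\ge2$, and $\epsilon>0$. If $\bI-\bN\bT$ is nonsingular for every complex diagonal matrix $\bT$ with $|t_{ii}|\le\epsilon$, then $\rho(|\bN|)\le m^2/\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $\rho=\rho(|\bN|)>m^2/\epsilon$, and let $\bm{v}\ge0$ be a nonzero vector with $|\bN|\bm{v}=\rho\bm{v}$. Let $w_j=v_je^{\mathrm{i}\theta_j}$, where the phases are independent and uniformly distributed. Consider a row $i$ with $v_i>0$. Its largest term $a=|n_{ij}|v_j$ is at least $\rho v_i/m$. When all phases except $\theta_j$ are fixed, $(\bN\bm{w})_i$ is uniformly distributed on a circle of radius $a$. Therefore $|(\bN\bm{w})_i|<a/m$ has probability at most $\arcsin(1/m)/\pi\le1/(2m)$. By the union bound, some choice of phases gives $|\bN\bm{w}|\ge\rho m^{-2}\bm{v}\ge|\bm{w}|/\epsilon$. Set $t_{ii}=w_i/(\bN\bm{w})_i$ if $w_i\neq0$, and $t_{ii}=0$ otherwise. Then $|t_{ii}|\le\epsilon$ and $\bT\bN\bm{w}=\bm{w}$. Thus $\det(\bI-\bN\bT)=\det(\bI-\bT\bN)=0$, a contradiction.
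\end{proof}

Now let $m=2q+1$ with $q\ge2$, and let $c\ge100m^2$. Define $\bA=\bA(m,c)$ by
\begin{equation} \label{equ:A}
a_{ij}=\begin{cases}
i& i=j,\\
c& i=j+2\ \text{ or }\ (i,j)\in\{(1,m),(2,m),(m,m-1)\},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Apart from loops, the graph of $\bA$ consists of two cycles of length $q+1$ that meet at the vertex $m$. One passes through the odd indices and the other through the even indices. We put
\[
L=1+\log m>2.6,\qquad \delta=\frac1{100mL},
\]
and consider complex matrices $\tilde\bA$ with $|\tilde\bA-\bA|\le\delta|\bA|$. We will often use that $q+1\le0.6m$, that $m\delta\le1/260$, and that $|\log(1+x)|\le1.1|x|$ for $|x|\le0.1$.

Let $s_1,\dots,s_m$ be the diagonal entries of $\tilde\bA$, and let $\ao c^{q+1}$ and $\aev c^{q+1}$ be the products of its entries around the odd and the even cycle. Then $|s_i-i|\le m\delta$ and $|\log\ao|,|\log\aev|\le0.003$. For $i\le2q$ define
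\[
\ell_i=\lceil i/2\rceil,\qquad p_i(z)=(z-s_i)(z-s_{i-2})\cdots\quad(\ell_i\text{ factors}).
\]
Put $\ell_m=0$, $p_m=1$, $\po=p_{2q-1}$ and $\pe=p_{2q}$. Since the two cycles intersect, the characteristic polynomial of $\tilde\bA$ is
\begin{equation} \label{equ:chi}
\chi(z)=(z-s_m)\po(z)\pe(z)-c^{q+1}\bigl(\ao\pe(z)+\aev\po(z)\bigr).
\end{equation}
The roots of $\chi$ will be found near the points $\zeta_k$ and in the discs $\Omega_j$ given by
\[
\zeta_k=2^{1/(q+1)}c\,e^{2\pi\mathrm{i}k/(q+1)}\quad(0\le k\le q),\qquad
\Omega_j=\{z:|z-2j+\tfrac12|\le\tfrac34\}\quad(1\le j\le q).
\]
On $\Omega_j$ we use the functions
\[
\tau(z)=\frac{(z-s_m)\po(z)}{\ao c^{q+1}},\qquad
\varphi(z)=\frac{\aev}{\ao(1-\tau(z))}\prod_{k\ne j}\frac{z-s_{2k-1}}{z-s_{2k}},\qquad
f(z)=\prod_{k\ne j}\frac{z-2k+1}{z-2k},
\]
where $k$ runs over $\{1,\dots,q\}\setminus\{j\}$.

\begin{lemma} \label{lem:location}
If $|\tilde\bA-\bA|\le\delta|\bA|$, then $\tilde\bA$ has $m$ simple eigenvalues, located as follows.
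\begin{enumerate}
\item For each $k$ there is exactly one \emph{large} eigenvalue $\beta=\zeta_ke^{u/(q+1)}$ with $|u|<1/10$. It satisfies $c<|\beta|<2c$.
\item For each $j$ there is exactly one \emph{small} eigenvalue $\sigma$ in the interior of $\Omega_j$. It satisfies $\operatorname{Re}\varphi(\sigma)>0$ and
\begin{equation} \label{equ:near}
\sigma-s_{2j-1}=\frac{s_{2j}-s_{2j-1}}{1+\varphi(\sigma)},\qquad
s_{2j}-\sigma=\frac{s_{2j}-s_{2j-1}}{1+1/\varphi(\sigma)} .
\end{equation}
\end{enumerate}
For $\tilde\bA=\bA$, the small eigenvalue in $\Omega_j$ is real and lies in $(2j-1,2j)$.
\end{lemma}

\begin{proof} We treat the two kinds of eigenvalues separately.
\begin{enumerate}
\item Let $z=\zeta_ke^{u/(q+1)}$ with $|u|\le1/10$. Then $c<|z|<2c$, and so $|s_i/z|\le1.001/(100m)$. Consequently
\begin{equation} \label{equ:largeproduct}
\sum_{i\in I}|\log(1-s_i/z)|\le0.007\quad\text{for every set $I$ of at most $q+1$ indices.}
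\end{equation}
By \eqref{equ:chi}, $\chi(z)$ is a nonvanishing multiple of
\[
e^u-\frac{\psi_{\mathrm{o}}+\psi_{\mathrm{e}}}2,\qquad
\psi_{\mathrm{o}}=\frac{\ao z^{q+1}}{(z-s_m)\po(z)},\qquad
\psi_{\mathrm{e}}=\frac{\aev z^{q+1}}{(z-s_m)\pe(z)} .
\]
The logarithms of $\psi_{\mathrm{o}}$ and $\psi_{\mathrm{e}}$ have modulus at most $0.01$, so both functions are within $0.02$ of $1$. On the circle $|u|=1/10$ we have $|e^u-1|>0.09$. Rouch\'e's theorem gives exactly one root.

\item Let $z\in\Omega_j$ and $I_j=\{1,\dots,2q\}\setminus\{2j-1,2j\}$. The $n$th integer on either side of $\Omega_j$ has distance $n-\frac14$ from it. Hence
\begin{equation} \label{equ:harmonic}
\sum_{i\in I_j}\frac1{|z-i|}\le3L,\qquad
\sum_{i\in I_j}\Bigl|\log\frac{z-s_i}{z-i}\Bigr|\le1.1\cdot3Lm\delta=0.033 .
\end{equation}
We also have $|z-s_i|\le m$ for all $i$, and therefore
\begin{equation} \label{equ:tau}
|\tau(z)|\le1.01(m/c)^{q+1}\le1.01(100m)^{-3}.
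\end{equation}
It follows that
\begin{equation} \label{equ:phi}
|\log(\varphi(z)/f(z))|\le0.04 .
\end{equation}
Up to sign, the argument of the $k$th factor of $f(z)$ is the angle that $[2k-1,2k]$ subtends at $z$. These segments are disjoint and lie in the half-lines $(-\infty,2j-2]$ and $[2j+1,\infty)$. Each half-line subtends an angle of at most $\arcsin(\frac34/\frac32)=\pi/6$. Thus $|\arg f|\le\pi/3$, and $\operatorname{Re}\varphi>0$ on $\Omega_j$.

By \eqref{equ:chi},
\[
\chi(z)=-\ao c^{q+1}(1-\tau)\prod_{k\ne j}(z-s_{2k})\cdot\bigl[(z-s_{2j})+\varphi\cdot(z-s_{2j-1})\bigr].
\]
Only the bracket can vanish on $\Omega_j$. It equals $(1+\varphi)(z-F(z))$, where
\[
F=\frac{s_{2j}+s_{2j-1}}2+\frac{s_{2j}-s_{2j-1}}2\cdot\frac{1-\varphi}{1+\varphi}.
\]
Since $\operatorname{Re}\varphi>0$, we have $|F-2j+\frac12|\le\frac12+2m\delta<\frac34$. Rouch\'e's theorem gives exactly one root $\sigma$, and $\sigma=F(\sigma)$ is equivalent to \eqref{equ:near}.
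\end{enumerate}
The $2q+1$ regions are disjoint, so we have found all the eigenvalues. If $\tilde\bA=\bA$, then $\sigma$ is real because it is the only root of a real polynomial in $\Omega_j$. Hence $\varphi(\sigma)>0$, and \eqref{equ:near} gives $2j-1<\sigma<2j$.
\end{proof}

For the unperturbed matrix, substitution along the two cycles gives the right and left eigenvectors for an eigenvalue $\lambda$. They are $x_m=y_m=1$ and, for $i\le2q$,
\begin{equation} \label{equ:vectors}
x_i=\frac{c^{\ell_i}}{p_i(\lambda)},\qquad
y_i=\frac{c^{q+1-\ell_i}}{(\lambda-i)(\lambda-i-2)\cdots}\quad(q+1-\ell_i\text{ factors}).
\end{equation}
We have $\bP_\lambda=\bm{x}\bm{y}^T/(\bm{y}^T\bm{x})$. Moreover, for $i\le 2q$,
\begin{equation} \label{equ:xy}
x_iy_i=\frac{c^{q+1}}{(\lambda-i)\po(\lambda)}\quad(i\text{ odd}),\qquad
x_iy_i=\frac{c^{q+1}}{(\lambda-i)\pe(\lambda)}\quad(i\text{ even}).
\end{equation}
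The following lemma shows that the projectors of the large eigenvalues have entries of uniform size, while those of the small eigenvalues are strongly graded.

\begin{lemma} \label{lem:entries}
Let $\bA=\bA(m,c)$ and $h=c/m$. For every large eigenvalue $\beta$, every small eigenvalue $\sigma$, and all indices $i$ and $k$,
\begin{gather}
\frac1{4m}\le|(\bP_\beta)_{ik}|\le\frac2{q+1}, \label{equ:Plarge}\\
|(\bP_\sigma)_{i1}|\ge\frac{h^{\ell_i-1}}{m^2},\qquad
|(\bP_\sigma)_{i,m-2}|\le3h^{\ell_i-q}. \label{equ:Psmall}
\end{gather}
\end{lemma}

\begin{proof} We again separate the two cases.
\begin{enumerate}
\item We have $\beta^{q+1}=2c^{q+1}e^u$ with $|u|<1/10$. Hence $0.45\le(c/|\beta|)^\ell\le1$ for $0\le\ell\le q+1$. By \eqref{equ:largeproduct} and \eqref{equ:vectors}, all $|x_i|$ and $|y_i|$ lie in $[0.44,1.01]$. By \eqref{equ:xy}, for $i\le2q$ we have $x_iy_i=\frac12e^{v_i}$ with $|v_i|\le0.107$. Therefore $|\bm{y}^T\bm{x}-(q+1)|\le0.12q$. This gives
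\[
\frac{0.44^2}{1.12(q+1)}\le|(\bP_\beta)_{ik}|\le\frac{1.01^2}{0.88(q+1)},
\]
which implies \eqref{equ:Plarge}.

\item Let $\sigma\in(2j-1,2j)$. All functions below are evaluated at $\sigma$. By \eqref{equ:near},
\[
E:=\frac1{(\sigma-2j+1)(2j-\sigma)}=2+\varphi+\frac1\varphi,\qquad\text{where }\varphi=\frac f{1-\tau}.
\]
The factor of $f$ with $k=j-n$ lies in $[1,1+1/n]$, and so does the reciprocal of the factor with $k=j+n$. Thus $1/q\le f\le q$, and
\[
4\le E\le2+1.01(q+1/q)\le m-0.4 .
\]
Also $|\sigma-i|\ge1/E$ for every integer $i$.

The equation $\chi(\sigma)=0$ reads $\po/\pe=\tau-1$. By \eqref{equ:xy},
\[
W:=\frac{\po\,\bm{y}^T\bm{x}}{c^{q+1}}
=\sum_{k=1}^q\Bigl(\frac1{\sigma-2k+1}-\frac1{\sigma-2k}\Bigr)
+\frac{\po}{c^{q+1}}+\tau\sum_{k=1}^q\frac1{\sigma-2k}.
\]
By \eqref{equ:tau} and $|\po|\le m^q$, the last two terms together have modulus less than $0.001$. In the first sum, the term with $k=j$ equals $E$. The term with $k=j\pm n$ is negative and has modulus at most $1/((2n-1)2n)$, so these terms contribute at most $2\log2<1.39$ in modulus. We conclude that
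\[
E/2\le W\le m,\qquad\text{and hence}\qquad|\sigma-m+2|\,W\ge1/2 .
\]
Since $y_1=c^q/\po$ and $y_{m-2}=c/(\sigma-m+2)$, we have
\[
(\bP_\sigma)_{i1}=\frac{c^{\ell_i-1}}{p_iW},\qquad
(\bP_\sigma)_{i,m-2}=\frac{c^{\ell_i-q}}{(\sigma-m+2)W}\cdot\frac{\po}{p_i}.
\]
Every linear factor has modulus at most $m$. Thus $|p_i|\le m^{\ell_i}$, and $|\po/p_i|\le m^{q-\ell_i}$ for odd $i$, including $i=m$. For even $i$ we have $|\po/p_i|=|1-\tau||\pe/p_i|\le1.01m^{q-\ell_i}$. These bounds give \eqref{equ:Psmall}. \qedhere
\end{enumerate}
\end{proof}

\section{Main results} \label{sec:main}

We show that $\bA(m,c)$ is well-conditioned, with constants independent of $c$, and that its growth cannot be removed. We then prove the matching upper bound for general matrices.

The first theorem concerns finite perturbations. It accounts for the motion of the eigenvalue, and it controls the relative error in every component of every eigenvector.

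\begin{theorem} \label{thm:conditioning}
Let $m\ge5$ be odd and let $c\ge100m^2$. Then $\bA=\bA(m,c)$ is $\kappa$-conditioned with $\kappa=150m(1+\log m)$. Moreover, let $|\Delta\bA|\le\epsilon|\bA|$ with $\epsilon\le1/\kappa$. Let $\bm{x}$ and $\tilde{\bm{x}}$ be eigenvectors of $\bA$ and $\bA+\Delta\bA$ for corresponding eigenvalues in Lemma~\ref{lem:location}, normalized by $x_m=\tilde x_m=1$. Then
\[
\tilde x_i=x_ie^{\theta_i},\qquad|\theta_i|\le1000\,m(1+\log m)^2\epsilon,\qquad1\le i\le m .
\]
\end{theorem}

\begin{proof} There are three steps.
\begin{enumerate}
\item We verify (C1). The small eigenvalues lie in $(1,m)$ and are at least $1$ apart. A large eigenvalue $\beta$ is at least $|\beta|/2$ away from each of them. The arguments of two large eigenvalues $\beta$ and $\beta'$ differ by at least $(2\pi-0.2)/(q+1)\ge10/m$, so $|\beta-\beta'|\ge\max\{|\beta|,|\beta'|\}/m$.

\item We verify (C2). We may assume that $\epsilon>0$. For complex $|t|<1$, Lemma~\ref{lem:location} applies to $\bA+t(\delta/\epsilon)\Delta\bA$. Each eigenvalue $\lambda(t)$ is simple and stays in its own region, so it is holomorphic in $t$. For both kinds of eigenvalues $|\lambda(t)-\lambda(0)|\le\frac32|\lambda(0)|$. Since $\kappa=3/(2\delta)$, Schwarz's lemma at $t=\epsilon/\delta$ gives $|\lambda(t)-\lambda(0)|\le\kappa\epsilon|\lambda(0)|$.

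\item The component $x_i(t)$ of the eigenvector is a product of $\ell_i$ off-diagonal entries divided by $p_i(\lambda(t))$. It is holomorphic and nonzero. Let $\theta_i(t)=\log(x_i(t)/x_i(0))$ with $\theta_i(0)=0$. We claim that $|\theta_i(t)|\le10L$ for $|t|<1$. The off-diagonal entries contribute at most $0.003$.

For a large eigenvalue, write $p_i(\lambda)=\lambda^{\ell_i}\prod_k(1-s_k/\lambda)$. The power contributes at most $0.2$. By \eqref{equ:largeproduct}, the product contributes at most $0.014$.

Now consider the small eigenvalue in $\Omega_j$. The factors $\lambda-s_k$ with $k\in I_j$ contribute
\[
\sum_k\Bigl(\log\frac{\lambda(t)-s_k}{\lambda(t)-k}+\int_{\lambda(0)}^{\lambda(t)}\frac{dz}{z-k}\Bigr).
\]
By \eqref{equ:harmonic}, this has modulus at most $0.033+4.5L$. There is at most one other factor, and it is given by \eqref{equ:near}. Its numerator contributes at most $0.009$. The function $\log(1+e^v)$ is $1$-Lipschitz on the strip $|\operatorname{Im}v|<\pi/2$, so its denominator contributes at most the change in $\log\varphi$. By \eqref{equ:harmonic} we have $|f'/f|\le3L$, and so by \eqref{equ:phi} this change is at most $0.08+4.5L$. The total is less than $10L$.

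Schwarz's lemma now gives $|\theta_i(\epsilon/\delta)|\le10L\epsilon/\delta=1000mL^2\epsilon$. \qedhere
\end{enumerate}
\end{proof}

The next theorem is the lower bound. Its proof rests on the eigenvalue that appears last in the Schur form. If the growth is to be small, then this eigenvalue dictates the scaling, and that scaling is wrong for the eigenvalues of the other kind.

\begin{theorem} \label{thm:lower}
Let $m\ge5$ be odd, let $c\ge100m^2$, and let $\bA=\bA(m,c)$. For every nonsingular diagonal matrix $\bD$ and every Schur form $\bS$ of $\bD\bA\bD^{-1}$,
\[
\max_\lambda\|\bD\bP_\lambda\bD^{-1}\|_2\ \ge\ g(\bS)\ \ge\ \frac1{3m^2}\Bigl(\frac cm\Bigr)^{(m-3)/4}.
\]
\end{theorem}

\begin{proof}
The first inequality is part of Lemma~\ref{lem:projector}. Write $g=g(\bS)$ and $\bD=\operatorname{diag}(d_1,\dots,d_m)$. Let $\mu$ be the last eigenvalue on the diagonal of $\bS$. Let $J$ be the set of small eigenvalues if $\mu$ is large, and the set of large eigenvalues if $\mu$ is small. Let $\lambda$ be the last element of $J$ on the diagonal.

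Suppose that $\eta|\bP_J\be_a|\le|\bP_\mu\be_b|$ for some indices $a,b$ and some $\eta>0$. We apply Lemma~\ref{lem:projector} first to $J$ and then to the whole spectrum:
\[
|d_b||(\bP_\lambda)_{ba}|\le\|\bD\bP_\lambda\be_a\|_2\le g\|\bD\bP_J\be_a\|_2
\le\frac g\eta\|\bD\bP_\mu\be_b\|_2\le\frac{g^2}\eta|d_b| .
\]
The scaling cancels, and we obtain
\begin{equation} \label{equ:key}
g^2\ge\eta\,|(\bP_\lambda)_{ba}| .
\end{equation}
It remains to choose $a$, $b$ and $\eta$.
\begin{enumerate}
\item Let $\mu$ be large. Take $a=1$ and $b=m-2$. By \eqref{equ:Plarge}, the entries of $\bP_J=\bI-\sum_\beta\bP_\beta$ have modulus at most $3$, and those of $\bP_\mu$ have modulus at least $1/(4m)$. We can take $\eta=1/(12m)$. Since $\ell_{m-2}=q$, \eqref{equ:Psmall} and \eqref{equ:key} give $g^2\ge h^{q-1}/(12m^3)$.

\item Let $\mu$ be small. Take $a=m-2$ and $b=1$. Now $\bP_J=\bI-\sum_\sigma\bP_\sigma$, and \eqref{equ:Psmall} gives
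\[
|(\bP_J)_{i,m-2}|\le(1+3q)h^{\ell_i-q}\le2m\,h^{\ell_i-q},\qquad
|(\bP_\mu)_{i1}|\ge h^{\ell_i-1}/m^2 .
\]
We can take $\eta=h^{q-1}/(2m^3)$. Then \eqref{equ:Plarge} and \eqref{equ:key} give $g^2\ge h^{q-1}/(8m^4)$.
\end{enumerate}
In both cases $g\ge h^{(q-1)/2}/(3m^2)$, and $(q-1)/2=(m-3)/4$.
\end{proof}

\begin{remark}
The matrix $\bA(303,10^7)$ has $607$ nonzero entries, all of them integers between $1$ and $10^7$. Here $c/m>2^{15}$ and $(m-3)/4=75$. For every scaling and every Schur form, some $\bm{v}_k$ has a component of modulus greater than $2^{1100}$. The largest double precision number is less than $2^{1024}$.
\end{remark}

We turn to the upper bound. Order the eigenvalues so that $0<|\lambda_1|\le\dots\le|\lambda_m|$, and define
\[
r_0=\Bigl(\prod_{j=2}^{m-1}|\lambda_j|\Bigr)^{1/(m-2)},\qquad
M(\bA)=\prod_{j=2}^{m-1}\max\Bigl\{1,\frac{|\lambda_j|}{r_0}\Bigr\}.
\]
Thus $M(\bA)$ is the Mahler measure of the monic polynomial with the roots $\lambda_2/r_0,\dots,\lambda_{m-1}/r_0$. The scaling in the next theorem balances the resolvent on a circle of radius about $r_0$. A geometric mean of eigenvalues plays a similar role in the scaling of quadratic eigenvalue problems \cite{fan}.

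\begin{theorem} \label{thm:upper}
Let $m\ge3$ and let $\bA\in\C^{m\times m}$ be $\kappa$-conditioned. There is a positive diagonal matrix $\bD$ such that every Schur form $\bS$ of $\bD\bA\bD^{-1}$ satisfies
\[
g(\bS)\le\max_\lambda\|\bD\bP_\lambda\bD^{-1}\|_2\le m^4(4\kappa)^mM(\bA)
\le m^4(4\kappa)^m\Bigl|\frac{\lambda_{m-1}}{\lambda_2}\Bigr|^{(m-2)/4}.
\]
\end{theorem}

\begin{proof}
Let $\chi(z)=\det(z\bI-\bA)$, and let $b_{ij}(z)$ be the entries of the adjugate of $z\bI-\bA$. For $i\ne j$ the degree of $b_{ij}$ is at most $m-2$. We proceed in five steps.
\begin{enumerate}
\item We choose the circle. Put $\epsilon=1/(4m\kappa)$. By (C2), if $|\Delta\bA|\le\epsilon|\bA|$, then the moduli of the eigenvalues of $\bA+\Delta\bA$ lie in the $m$ intervals with endpoints $(1\pm\frac1{4m})|\lambda_j|$. On a logarithmic scale, the total length of these intervals is at most $2m/(4m-1)<\log2$. Hence some $r\in[r_0,2r_0]$ lies in none of them.

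Let $|w|=r$ and $\bN(w)=(w\bI-\bA)^{-1}\bA=w(w\bI-\bA)^{-1}-\bI$. If $\bT$ is diagonal with $|t_{ii}|\le\epsilon$, then $|\bA\bT|\le\epsilon|\bA|$. Therefore
\[
w\bI-\bA-\bA\bT=(w\bI-\bA)(\bI-\bN(w)\bT)
\]
is nonsingular. Lemma~\ref{lem:rump} gives $\rho(|\bN(w)|)\le R$, where $R=4m^3\kappa$.

\item We choose the scaling. For $i\ne j$ we have $n_{ij}(w)=wb_{ij}(w)/\chi(w)$. Put
\[
G_{ij}=\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\log|n_{ij}(re^{\mathrm{i}\theta})|\,d\theta\Bigr),
\]
with $G_{ij}=0$ if $b_{ij}$ is the zero polynomial, and put $G_{ii}=0$. The product of the entries of $|\bN(w)|$ around a cycle of length $n$ is at most a diagonal entry of $|\bN(w)|^n$, and hence at most $R^n$. Averaging the logarithms shows that the same bound holds for the $G_{ij}$.

We now use the standard path construction, cf.\ \cite{fiedler}. Let $d_j$ be the largest product of the numbers $G_{ik}/R$ along a path that ends in $j$, where the empty path has product $1$. Removing a cycle does not decrease a product, so $d_j$ is finite. By construction,
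\begin{equation} \label{equ:potential}
d_iG_{ij}/d_j\le R\qquad(i\ne j).
\end{equation}
Let $\bD=\operatorname{diag}(d_1,\dots,d_m)$.

\item We bound the off-diagonal entries of the projectors. Define
\[
\Phi(t)=\frac1t\prod_{l=1}^m\max\{t,|\lambda_l|\},\qquad
\Psi(t)=\prod_{l=2}^{m-1}\max\{t,|\lambda_l|\}.
\]
Let $i\ne j$ and write $b_{ij}(z)=a\prod_\nu(z-z_\nu)$. Jensen's formula gives
\[
|a|\prod_\nu\max\{r,|z_\nu|\}=G_{ij}\Phi(r).
\]
Since $|z-z_\nu|\le(1+|z|/r)\max\{r,|z_\nu|\}$, it follows that
\[
|b_{ij}(z)|\le(1+|z|/r)^{m-2}G_{ij}\Phi(r).
\]
Fix an eigenvalue $\lambda$ and put $t=|\lambda|$. By (C1) we have $|\chi'(\lambda)|\ge\kappa^{1-m}\Phi(t)$. We also have $(\bP_\lambda)_{ij}=b_{ij}(\lambda)/\chi'(\lambda)$. Together with \eqref{equ:potential}, this gives
\[
|(\bD\bP_\lambda\bD^{-1})_{ij}|\le R\kappa^{m-1}(1+t/r)^{m-2}\,\frac{\Phi(r)}{\Phi(t)} .
\]
As $r_0\le r\le2r_0$, we have $\Phi(r)\le2^{m-1}\Phi(r_0)$ and $1+t/r\le2\max\{1,t/r_0\}$. On the interval $[|\lambda_1|,|\lambda_m|]$, which contains $t$ and $r_0$, we have $\Phi=|\lambda_m|\Psi$. Finally,
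\[
\Psi(r_0)=r_0^{m-2}M(\bA),\qquad\Psi(t)\ge\max\{t,r_0\}^{m-2}.
\]
The dependence on $t$ cancels, and
\[
|(\bD\bP_\lambda\bD^{-1})_{ij}|\le R\kappa^{m-1}2^{2m-3}M(\bA)=\tfrac12m^3(4\kappa)^mM(\bA)=:B .
\]

\item We bound the diagonal entries. The matrix $[\pi_{ij}]=\bD\bP_\lambda\bD^{-1}$ is idempotent, so
\[
|\pi_{ii}(1-\pi_{ii})|=\Bigl|\sum_{j\ne i}\pi_{ij}\pi_{ji}\Bigr|\le(m-1)B^2 .
\]
Hence $|\pi_{ii}|\le1+\sqrt{m-1}\,B\le mB$. The off-diagonal part has norm at most $(m-1)B$. Therefore $\|\bD\bP_\lambda\bD^{-1}\|_2\le2mB=m^4(4\kappa)^mM(\bA)$, and Lemma~\ref{lem:projector} transfers this bound to $g(\bS)$.

\item We bound $M(\bA)$. Let $K_0=|\lambda_{m-1}/\lambda_2|$. For $2\le j\le m-1$ write $|\lambda_j|=|\lambda_2|K_0^{t_j}$ with $t_j\in[0,1]$, and let $\bar t$ be the mean of the $t_j$. Then $\max\{0,t_j-\bar t\}\le(1-\bar t)t_j$, and so
\[
\log M(\bA)\le(m-2)\,\bar t(1-\bar t)\log K_0\le\frac{m-2}4\log K_0 . \qedhere
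\]
\end{enumerate}
\end{proof}

\begin{remark}
The bound does not involve the size of the entries of $\bA$. Without (C2) there is no such bound in terms of the spectrum. Consider a $2$-by-$2$ matrix with the eigenvalues $1$ and $2$ and a diagonal entry $t>2$. Every diagonal scaling of it has norm at least $t$, so every Schur form has growth at least $t-2$.
\end{remark}

\section{The worst case in every dimension} \label{sec:worst}

Let $\mathcal{A}$ be the set of $\kappa$-conditioned matrices of order $m$ with $|\lambda_m/\lambda_1|\le K$. Define
\[
g_-=\sup_{\bA\in\mathcal{A}}\ \inf_{\bD}\ \min_{\bS}g(\bS),\qquad
g_+=\sup_{\bA\in\mathcal{A}}\ \inf_{\bD}\ \max_{\bS}g(\bS),
\]
where $\bS$ runs over the Schur forms of $\bD\bA\bD^{-1}$. In $g_-$ we may choose the order of the eigenvalues, and in $g_+$ the least favorable order is imposed on us. The next theorem shows that this freedom hardly affects the exponent of $K$.

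\begin{theorem} \label{thm:worst}
Let $m\ge5$, $\kappa\ge150m(1+\log m)$ and $K\ge200m^2$. Let $e=(m-3)/4$ if $m$ is odd and $e=(m-4)/4$ if $m$ is even. Then
\[
\frac1{3m^2}\Bigl(\frac K{2m}\Bigr)^{e}\le g_-\le g_+\le m^4(4\kappa)^mK^{(m-2)/4}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound put $c=K/2$. If $m$ is odd, then $\bA(m,c)\in\mathcal{A}$ by Lemma~\ref{lem:location} and Theorem~\ref{thm:conditioning}, and Theorem~\ref{thm:lower} applies.

If $m$ is even, take the direct sum of $\bA(m-1,c)$ and the $1$-by-$1$ matrix $[m]$. The new eigenvalue $m$ exceeds the small eigenvalues by more than $2$, and it is less than half the modulus of each large eigenvalue. Componentwise relative perturbations preserve the direct sum, so this matrix belongs to $\mathcal{A}$. Now repeat the proof of Theorem~\ref{thm:lower}, with $\mu$ the last eigenvalue of $\bA(m-1,c)$ on the diagonal of $\bS$. In the second application of Lemma~\ref{lem:projector}, use the spectrum of $\bA(m-1,c)$, whose projector fixes $\be_b$. This gives the bound of Theorem~\ref{thm:lower} for the order $m-1$, which implies the claim.
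\end{proof}

We can now compare with \cite{mikkelsen}. Fix $m$ and $\kappa$ as in Theorem~\ref{thm:worst}. Consider the $\kappa$-conditioned matrices whose entries have modulus at most $c$ and whose eigenvalues have modulus at least $1$, and let $c\to\infty$. Without scaling, the formula
\[
\bP_{\lambda_k}=\prod_{l\ne k}\frac{\bA-\lambda_l\bI}{\lambda_k-\lambda_l}
\]
bounds the growth by $(2m\kappa c)^{m-1}$, and the upper triangular version of Mikkelsen's matrix attains the order $c^{m-1}$. With the best scaling, the worst-case growth lies between constant multiples of $c^{(m-4)/4}$ and $c^{(m-2)/4}$, because $|\lambda_m/\lambda_1|\le mc$. In this class, therefore, optimal balancing replaces the worst-case growth by roughly its fourth root.

\section{Conclusion} \label{sec:conclusion}

An eigenvalue problem can be well-conditioned in the componentwise sense and still overflow after every balancing and every reordering of the complex Schur form. For $\kappa$-conditioned matrices with $m\ge5$ and $\kappa\ge150m(1+\log m)$ fixed, the worst growth that survives the best scaling is about $K^{m/4}$, where $K$ is the ratio of the extreme eigenvalue moduli. The upper and lower exponents differ by $1/4$ for odd $m$ and by $1/2$ for even $m$. We have not closed this gap. In particular, the surviving growth is bounded in terms of $\kappa$ for $m=3$ and unbounded for $m=5$, while the case $m=4$ is open.

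Our results concern exact triangular Schur forms. We have not treated real quasi-triangular forms. A computed Schur form belongs to a normwise perturbation of $\bD\bA\bD^{-1}$, and its growth may be smaller. For such computations the relevant conclusion is the other part of Theorem~\ref{thm:lower}: in every scaling, some eigenvalue of $\bA(m,c)$ has normwise condition number at least $(c/m)^{(m-3)/4}/(3m^2)$, although the entries determine all eigenvalues and eigenvectors to high relative accuracy.

\end{document}
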